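# Private Evolution Clusters in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) $k$-median and $k$-means are well understood in Euclidean space and in metric spaces small enough to enumerate. Ghazi, Kumar and Manurangsi (2020) asked whether their tight approximation ratios extend to other metrics. For a general norm on $\mathbb R^d$, existing methods either take time exponential in $d$ or lose a power of $d$ in the ratio. We settle the question for general norms and fixed $k$. Our polynomial-time $\varepsilon$-DP algorithm has ratio $2+\alpha$ for $k$-median and $4+\alpha$ for $k$-means, with additive error $\tilde O(d/\varepsilon)$. The ratios match the non-private hardness thresholds, and the additive error is optimal up to logarithms. For unbounded $k$, we obtain ratio $O(\log\log k)$ for $k$-median in polynomial time and a constant ratio in quasi-polynomial time, both with additive error $\mathrm{poly}(k)\,\tilde O(d/\varepsilon)$. The method extends to any metric space with a private 1-median algorithm on balls. It combines the contraction analysis of Private Evolution with a new variation API, which grows a secret population and releases only its average.

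## 1 Introduction

Clustering is a basic way to summarize sensitive data, and it has been studied extensively under differential privacy (DP) [8]. In Euclidean space, Ghazi, Kumar and Manurangsi [10] showed that privacy costs essentially nothing in the approximation ratio. They left open the extension to other metric spaces. Many natural distances are non-Euclidean norms: the maximum norm on curves, the operator and nuclear norms on matrices, and the earth mover's distance on histograms.

Without privacy, a constant ratio in these spaces is easy, because data points can serve as centers. A private algorithm has to create its centers. The usual methods enumerate the space, project it to low dimension, or hash it. Enumeration takes time exponential in the dimension $d$, and the other two methods are unavailable for general norms. The best polynomial-time guarantee we know for a general norm comes from approximating it by a Euclidean one. This gives ratio $O(\sqrt d)$ for $k$-median and $O(d)$ for $k$-means, even when $k$ is constant.

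Private Evolution (PE) [19] suggests another route. It keeps a set of public points, creates variations of them, and retains the variations closest to the data. González, Fanti and Ramdas [11] proved that PE converges. Their main observation is that variations at all dyadic scales shrink the transport cost by a fixed factor in each round, so the errors due to privacy and resampling form a convergent series. The argument needs no cover of the space, and it works in any Banach space that has a suitable variation API.

In $\ell_\infty^d$, no efficient data-independent API is suitable (Lemma 3). We therefore build one from the data. It starts from a few secret records and repeatedly samples a population twice as large near the previous one. Each individual influences only the next generation, which gives privacy. The resampling errors are summable, which keeps the population concentrated. Once the population has size about $d$, its noisy average can be released.

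Below is an informal version of Theorems 2 and 3. We write $z=1$ for $k$-median and $z=2$ for $k$-means.

**Theorem 1 (Clustering in every norm, informal).** *Let the data be $n$ points in a ball of diameter 1 of a $d$-dimensional normed space. Let $\mathcal E=(d+\log n)\log(n)/\varepsilon$, and fix $\alpha,\zeta\in(0,1]$. There are $\varepsilon$-DP algorithms that output $k$ centers with the following guarantees.*

| Ratio | Additive error | Time |
|---|---|---|
| $2^z+\alpha$ | $2^{O(k\log^2k)}\,\mathcal E$ | $2^{O(k^2\log^4k)}\,\mathrm{poly}(n,d)$ |
| $O((\log\log k)^z)$ | $k^{O(1)}\,\mathcal E$ | $\mathrm{poly}(n,d,k)$ |
| $O(1)$ | $k^{O(1)}\,\mathcal E$ | $k^{O(\log k)}\,\mathrm{poly}(n,d)$ |
| $O(1)$ | $k^{O(\log^\zeta k)}\,\mathcal E$ | $\mathrm{poly}(n,d,k)$ |

**Contributions.**

- We introduce a private sampler that grows a hidden population, and bound both its privacy loss and its spread (Lemmata 4 and 5).
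- We use the sampler as a variation API for PE. To our knowledge, this gives the first private clustering algorithms for general norms with time polynomial in $d$ and ratio independent of $d$ (Theorem 2).
- For fixed $k$ we reach the ratio $2^z+\alpha$ (Theorem 3). The constant $2^z$ is optimal already for $k=4$, and the linear dependence of the additive error on $d$ is necessary (Proposition 1).
- Our algorithms access the space only through distances and a private averaging routine. They therefore reduce private $k$-clustering to private 1-median on balls, in an arbitrary metric space (Lemma 1).

## 2 Preliminaries

Let $(\mathcal X,\rho)$ be a metric space. The data lie in a public set $\Omega\subseteq\mathcal X$ of diameter at most 1, which contains a known point $o$. We assume $n,k\ge2$ and $\varepsilon\in(0,1]$.

**Definition 1 (Differential privacy [8]).** An algorithm $\mathcal A$ is $\varepsilon$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]$ for every event $E$ and all neighbors $S,S'$, meaning lists that differ in one entry.

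**Definition 2 (Clustering).** For $S\in\Omega^n$ and a finite set $V\subseteq\mathcal X$, let
$$\rho_V(x)=\min_{v\in V}\rho(x,v),\qquad \mathrm{cost}(V)=\sum_{x\in S}\rho_V(x)^z,\qquad \mathrm{OPT}=\inf_{|V|\le k}\mathrm{cost}(V).$$
An algorithm has *ratio* $w$ and *additive error* $t$ if it outputs at most $k$ centers of expected cost at most $w\,\mathrm{OPT}+t$.

**Notation.** We identify a list with its empirical distribution, and we extend functions of points to distributions by averaging. Thus $\rho(X,q)=|X|^{-1}\sum_{x\in X}\rho(x,q)$ and $\ell(u,u')=\mathbb E_{x\sim u,\,x'\sim u'}\ell(x,x')$. Sums over $S$ count multiplicities. Running times are expected, and $\log\log k$ is read as at least 1.

In the analysis we fix optimal centers $c_1,\dots,c_k$ with clusters $C_1,\dots,C_k$. (If the infimum is not attained, pass to a limit.) We define $r_j$ by $|C_j|r_j^z=\sum_{x\in C_j}\rho(x,c_j)^z$, with $r_j=0$ for an empty cluster.

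**Definition 3 (Averaging API).** Let $\Lambda,d_*\ge1$. A $(\Lambda,d_*)$-*averaging API* receives a public ball $B(v,R)=\{x\in\Omega:\rho(x,v)\le R\}$ with $v\in\Omega$, and a list $X$ of points in that ball. It runs in polynomial time and is 1-DP in $X$. It returns $y\in\Omega$ such that, with probability at least $1/2$,
$$\rho(y,q)\le\Lambda\,\rho(X,q)+d_*R/|X|\qquad\text{for all }q\in\Omega .$$
When $R=0$ it returns $v$.

**Lemma 1 (Examples of averaging APIs).**

*(a) A closed ball in a $d$-dimensional normed space has a $(1,O(d))$-averaging API.*

*(b) Suppose that for lists $X$ in any ball $B(v,R)$, a polynomial-time 1-DP algorithm returns $y\in\Omega$ such that, with probability at least $1/2$,*
$$\sum_{x\in X}\rho(x,y)\le w\inf_{c\in\Omega}\sum_{x\in X}\rho(x,c)+tR .$$
*Then this algorithm is a $(w+1,t)$-averaging API.*

In (a) we assume that the norm can be evaluated and that its unit ball can be sampled efficiently. Appendix D discusses this standard assumption. Throughout, $O(\cdot)$ may depend on $\Lambda$.

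We also use the random-stopping selection of Liu and Talwar [20]. Let $\mathcal Q$ be an $\varepsilon_0$-DP algorithm, with $\varepsilon_0\le1$, that outputs a nonempty finite set $U\subseteq\Omega$. The procedure $\mathrm{Select}(\mathcal Q,p)$ calls $\mathcal Q$ repeatedly and scores each output by $\mathrm{cost}(U)+\mathrm{Lap}(1/\varepsilon_0)$. After each call it stops with probability $p/n$. It then returns the output with the lowest score.

**Lemma 2 (Private selection).** *$\mathrm{Select}(\mathcal Q,p)$ is $6\varepsilon_0$-DP and makes $n/p$ calls in expectation. If one call has cost at most $\tau$ with probability at least $p$, then the selected set has expected cost at most $\tau+O(\log(n/p)/\varepsilon_0)$.*

Both lemmata are proved in Appendix D.

## 3 Background: Private Evolution and Its Limits

The Banach-space theorem of [11] assumes a data-independent API that returns at most $\kappa$ variations of a point $v$. For every data point $x$ that is not too close to $v$, the best variation must be within expected distance $(1-\gamma)\rho(v,x)$ of $x$. Nearest-neighbor voting turns this pointwise guarantee into the recursion
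$$\mathbb E[\text{error}_{t+1}]\le(1-\gamma)\,\mathbb E[\text{error}_t]+\text{noise}.\tag{1}$$
In Euclidean space, Gaussian steps at all dyadic scales give $\gamma=\Theta(1/d)$.

**Limitations for clustering.** The fixed point of (1) is $\text{noise}/\gamma$. The noise includes the cost of resampling the population, so that cost is inflated by a factor of order $d$. A related loss appears in [21]. Outside Euclidean space, a useful API may not exist at all.

**Lemma 3 (Lower bound for data-independent variations).** *Let $\Omega=[-\frac12,\frac12]^d$ with the $\ell_\infty$ norm. A data-independent API with the property above for $v=0$ and every vertex $x$ of $\Omega$ has $\gamma\le\kappa2^{-d}$.*

*Proof.* If $\|y-x\|_\infty<\frac12$, then each coordinate of $y$ has the same sign as that of $x$. So each variation improves on $v=0$ for at most one vertex. Hence some vertex is improved with probability at most $\kappa2^{-d}$. ∎

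We keep the dyadic scales and the recursion (1), but we let the variations depend privately on the data.

## 4 Convergence of Private Evolution with Hidden Populations

### 4.1 Growing a hidden population

Let $\pi$ be a finitely supported distribution on a set $\mathcal Z$ of *individuals*. Let $\ell:\mathcal Z^2\to[0,1]$ be a symmetric loss. Both may depend on $S$.

> **Algorithm 1: Grow$(\pi,\ell,\lambda,X_0,N)$**
>
> 1. Let $T\ge0$ be the least integer with $2^T|X_0|\ge N$.
> 2. For $t=1,\dots,T$: set $u_t(x)\propto\pi(x)\,e^{-\lambda\ell(x,X_{t-1})}$, and let $X_t$ consist of $2^t|X_0|$ independent draws from $u_t$.
> 3. Return $X_T$.

For the analysis, we define $u_{T+1}$ by the same formula. Note that $u_t\le e^\lambda\pi$ for all $t\ge 1$. The list $X_0$ of *founders* is generated in one of two ways.

- **Independent founders.** Draw $m$ independent samples from $\pi$. In formulas below, this case has $f=2$ and $h=0$.
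- **Tree founders**, with arity $f\ge2$, depth $h$ and threshold $\sigma$. Let $W(x,y)=1$ if $\ell(x,y)\le\sigma$, and $W(x,y)=e^{-\lambda}$ otherwise. Draw a root from $\pi$. Each node $x$ of depth less than $h$ gets $f$ independent children, with law proportional to $W(x,\cdot)\,\pi$. The founders are the $f^h$ leaves. We use this option only when $\ell$ does not depend on $S$.

No individual is ever released.

**Lemma 4 (Privacy).** *Suppose that $\mathrm{TV}(\pi_S,\pi_{S'})\le\Delta$ and $\|\ell_S-\ell_{S'}\|_\infty\le\Delta$ for all neighbors $S,S'$. Let $M$ be the total number of individuals drawn, including founders and inner tree nodes. If $\mathcal A$ is $\varepsilon_1$-DP on lists of individuals, then $S\mapsto\mathcal A(X_T)$ is $3M\Delta e^{\varepsilon_1+(2f+1)\lambda}$-DP.*

**Lemma 5 (Spread).** *Let $L\ge1$, $\eta\in(0,1]$, $\lambda=L/\eta$ and $|X_0|\ge\lambda/\eta^2$. Let $\nu$ be a distribution with $\nu\le e^L\pi$.*

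*(a) If $X_0$ consists of independent draws from $\nu$, then $\mathbb E\,\ell(u_{T+1},X_T)\le\ell(\nu,\nu)+5\eta$.*

*(b) Suppose that $X_0$ is fixed, that $\ell$ satisfies the triangle inequality, and that $\ell(x,x')\le\eta$ for all $x\in\mathrm{supp}\,\nu$ and $x'\in X_0$. Then $\mathbb E\,\ell(u_{T+1},X_T)\le6\eta$.*

The bounds in Lemma 5 do not depend on $N$, which is why our ratios do not depend on $d$. The bound in Lemma 4 is linear in the number of individuals, which is why our additive errors are linear in $d$.

### 4.2 The clustering algorithm

Let $V\subseteq\Omega$ be public, let $A\ge1$, and put $\Psi(V)=\mathrm{cost}(V)+A$. The scales are $\mathcal R=\{2^{-i}:i=0,\dots,\lfloor\log_2n\rfloor\}$. They have the following property:
$$\text{for every }a\ge1/n\text{ there is }R\in\mathcal R\text{ with }\min\{2a,1\}\le R\le4a.\tag{2}$$

For $v\in V$ and $R\ge0$, the distribution $\pi_{v,R}$ gives mass $\rho_V(x)^z/(2\Psi(V))$ to each record $x$ in $B(v,R)$. It puts the remaining mass on $v$. For neighbors $S,S'$, both versions of $\pi_{v,R}$ dominate $1-1/A$ times the version with the differing record deleted. Hence
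$$\mathrm{TV}\big(\pi_{v,R}^S,\pi_{v,R}^{S'}\big)\le1/A.\tag{3}$$

We fix the parameters
$$\theta=\frac1{64k},\quad\eta=\frac1{2000\Lambda},\quad L=\log\frac8{\theta^2},\quad\lambda=\frac L\eta,\quad m=\Big\lceil\frac\lambda{\eta^2}\Big\rceil,\quad\gamma=\frac{e^{-\lambda}}2,\quad J=\Big\lceil\frac{\log n}\gamma\Big\rceil,\quad\varepsilon_0=\frac\varepsilon{12J}.$$

- For tree founders with $2\le f\le\lambda$, put $h=\lceil\log_fm\rceil$ and $p=\theta^2/(8J|\mathcal R|)$.
- For independent founders, put $p=\theta^m/(8J|\mathcal R|)$.

In both cases let $\sigma=\eta/(h+1)$ and $A=3Me^{1+(2f+1)\lambda}/\varepsilon_0$. Here $M=O(fm+d_*)$ is the number of individuals that Algorithm 2 draws.

> **Algorithm 2: Variation$(V)$**
>
> 1. Pick $v\in V$ and $R\in\mathcal R$ uniformly. Let $\mathcal Z=B(v,R)$ and $H=\{x\in\mathcal Z:\rho_V(x)\ge R/8\}$.
> 2. Let $\ell(x,x')=\rho(x,x')/(2R)$ if $x,x'\in H$, and $\ell(x,x')=1$ otherwise.
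> 3. Generate founders $X_0$ from $\pi_{v,R}$, and let $X_T\leftarrow\mathrm{Grow}(\pi_{v,R},\ell,\lambda,X_0,32d_*)$.
> 4. Apply the averaging API to $X_T$ to obtain $y$. Return $V\cup\{y\}$.

> **Algorithm 3: Private Evolution for clustering**
>
> 1. $V_0\leftarrow\{o\}$.
> 2. For $i=1,\dots,J$: $V_i\leftarrow\mathrm{Select}(\mathrm{Variation}(V_{i-1}),p)$.
> 3. Count the records nearest to each point of $V_J$. Add $\mathrm{Lap}(4/\varepsilon)$ noise to each count, and set negative counts to zero.
> 4. Run a non-private constant-factor algorithm [13] on the weighted set $V_J$, with centers in $V_J$. Return its centers.

**Main result: convergence.** Let $\mathcal E=(d_*+\log n)\log(n)/\varepsilon$.

**Theorem 2 (Convergence).** *Suppose that $\Omega$ has a $(\Lambda,d_*)$-averaging API. Algorithm 3 is $\varepsilon$-DP, and its output $U$ satisfies*
$$\mathbb E\,\mathrm{cost}(U)\le O\big((h+1)^z\big)\,\mathrm{OPT}+k^{O(f)}\mathcal E.$$
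*It runs in time $\mathrm{poly}(n,k,d_*)$ with tree founders, and in time $k^{O(\log k)}\mathrm{poly}(n,d_*)$ with independent founders.*

Since $m=O(\log k)$, three choices give the last three rows of Theorem 1. A binary tree has $h=O(\log\log k)$. Independent founders have $h=0$. A tree of arity $\max\{2,\lceil\log^\zeta k\rceil\}$ has $h=O(1/\zeta)$.

*Proof sketch.* While the cost is large, some optimal cluster is narrow compared with its distance from $V$, and it has mass $\Omega(1/k)$ under some $\pi_{v,R}$. With noticeable probability, the founders then lie close to a heavy set. By Lemma 5, the last generation also lies close to a heavy set, possibly a different one. Its average removes a fraction $\gamma$ of $\Psi$. This gives a recursion of the form (1). In it, the multiple of OPT carries a factor $\gamma$, so the small value of $\gamma$ does not affect the ratio. The full proof is in Appendix B.

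## 5 The Optimal Ratio for Fixed $k$

To obtain the sharp constant, we evolve whole solutions. An individual now proposes both $k$ centers and a partition of the data. Two individuals have small loss if the centers of each are good for the partition of the other. Appendix C gives the algorithm and the proof.

**Theorem 3 (Optimal ratio).** *Suppose that $\Omega$ has a $(\Lambda,d_*)$-averaging API, and fix $\alpha>0$. There is an $\varepsilon$-DP algorithm with ratio $(2\Lambda)^z+\alpha$ and additive error $2^{O(k\log^2k)}\mathcal E$. It runs in time $2^{O(k^2\log^4k)}\mathrm{poly}(n,d_*)$. The implied constants depend only on $\alpha$ and $\Lambda$.*

For norms we have $\Lambda=1$, and known lower-bound arguments show that the guarantee is tight (Appendix D).

**Proposition 1 (Lower bounds).**

*(a) Fix $\alpha,c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for $k=4$ in $\ell_\infty^d$, private or not, has ratio $2^z-\alpha$ and additive error $\mathrm{poly}(d)\,n^{1-c}$.*

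*(b) Let $\Omega$ be a ball of diameter 1 in any $d$-dimensional norm, and let $2\le k\le2^{d-1}$. Every $\varepsilon$-DP algorithm with a finite ratio has additive error $\Omega(\min\{n,d/\varepsilon\})$.*

## 6 Conclusion

For fixed $k$ in general normed spaces, pure DP permits the same approximation ratio as non-private computation, with nearly optimal additive error. The algorithm uses no projection, hashing or cover. It needs only distances, a private average, and the contraction principle behind PE.

**Limitations and future work.** For unbounded $k$, we obtain any two of constant ratio, polynomial time and polynomial additive error, but not all three together. The additive error in Theorem 3 is exponential in $k$. The exponents of $k$ in Theorem 2 are large, and we make no practical claim. It would also be interesting to lower the dependence on $d$ under approximate DP.

## References

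[1] D. Arthur, S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA 2007.

[2] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.

[3] M.-F. Balcan, T. Dick, Y. Liang, W. Mou, H. Zhang. Differentially private clustering in high-dimensional Euclidean spaces. ICML 2017.

[4] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[5] V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. SODA 2021. arXiv:2010.00087.

[6] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. Statistics and Decisions, 1984.

[7] M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: A unified algorithm for differentially private clustering. ICML 2024.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

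[9] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. FORC 2026. arXiv:2602.17488.

[10] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: Tight approximation ratios. NeurIPS 2020. arXiv:2008.08007.

[11] T. González, G. Fanti, A. Ramdas. Private Evolution converges. NeurIPS 2025. arXiv:2506.08312.

[12] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[13] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[15] T. Humphries, Z. Lin, S. Yekhanin. PE-means: Improved differentially private k-means clustering through Private Evolution. arXiv:2606.00342.

[16] M. Jones, H. L. Nguyen, T. Nguyen. Differentially private clustering via maximum coverage. AAAI 2021.

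[17] H. Kaplan, U. Stemmer. Differentially private k-means with constant multiplicative error. NeurIPS 2018.

[18] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.

[19] Z. Lin, S. Gopi, J. Kulkarni, H. Nori, S. Yekhanin. Differentially private synthetic data via foundation model APIs 1: Images. ICLR 2024.

[20] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019. arXiv:1811.07971.

[21] A. McMillan, K. Talwar, F. Zhou. Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678.

[22] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[23] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022.

[24] R. Jaiswal, A. Kumar, S. Sen. A simple $D^2$-sampling based PTAS for k-means and other clustering problems. Algorithmica, 2014.

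## Appendix A. Related work

*Private clustering.* Efficient Euclidean algorithms rely on dimension reduction or locality-sensitive hashing [3, 17, 10, 7]. Algorithms for general metrics [12, 16] take time polynomial in the number of possible centers, which is exponential in $d$ in our setting. The tight Euclidean ratios of [10] go through private coresets. In $\ell_\infty$, accurate private coresets are hard to compute if one-way functions exist [9], and Theorem 3 does not construct one. The aggregation tools of [23, 2] apply in general metrics, but they are designed for inputs in which most points are close to one another. Our sampler needs only an $\Omega(1/k)$ fraction to be close.

*Private Evolution.* PE and its multi-scale variations are due to [19]. The contraction analysis and its Banach-space form are due to [11]. Two recent papers connect PE with clustering. McMillan, Talwar and Zhou [21] recover well-separated Euclidean clusters from a warm start, with error proportional to the effective rank of the API. Humphries, Lin and Yekhanin [15] evaluate a PE heuristic for Euclidean $k$-means. Both use variations that do not access the private data.

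*Techniques.* Sampling proportionally to $\rho_V^z$ comes from [1], and guessing a good sample from that distribution is used in [24]. The last step of Lemma 4 is the usual argument for privacy amplification by sampling [18]. Lemma 5 combines an alternating-minimization potential [6] with a selection-bias bound in the style of [22]. Lemma 1(a) uses the $K$-norm mechanism [14].

## Appendix B. Proof of the convergence theorem

Put $\Gamma=3/\sigma=O(h+1)$ and $\Psi^*=2(2\Gamma)^z\mathrm{OPT}+2A$.

*Proof of Theorem 2.*

**Privacy.** For public $V,v,R$, the loss in Algorithm 2 does not depend on $S$. By (3), Lemma 4 and the choice of $A$, Algorithm 2 is $\varepsilon_0$-DP. By Lemma 2 and composition, the loop is $\varepsilon/2$-DP. The histogram has $\ell_1$ sensitivity 2, so it uses the other $\varepsilon/2$.

**Contraction.** Write $\Psi_i=\Psi(V_i)$ and $\mathrm{err}=O(\log(n/p)/\varepsilon_0)$. If $\Psi_i\ge\Psi^*$, then Lemma 6 below and Lemma 2 give
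$$\mathbb E[\Psi_{i+1}\mid V_i]\le(1-\gamma)\Psi_i+\mathrm{err}.$$
If $\Psi_i<\Psi^*$, then $\Psi_{i+1}\le\Psi_i\le(1-\gamma)\Psi_i+\gamma\Psi^*$, because $V_{i+1}\supseteq V_i$. Combining the two cases,
$$\mathbb E\,\Psi_{i+1}\le(1-\gamma)\,\mathbb E\,\Psi_i+\gamma\Psi^*+\mathrm{err}.$$
Since $\Psi_0\le n+A$ and $(1-\gamma)^J\le1/n$, it follows that $\mathbb E\,\Psi_J\le1+A+\Psi^*+\mathrm{err}/\gamma$.

The parameters satisfy $1/\gamma=k^{O(1)}$, $A=k^{O(f)}d_*\log(n)/\varepsilon$ and $\log(n/p)=O(\log n+\log^2k)$. Therefore
$$\mathbb E\,\mathrm{cost}(V_J)\le2(2\Gamma)^z\mathrm{OPT}+k^{O(f)}\mathcal E.$$

**Reduction to $k$ centers.** Let $n_v$ be the exact counts, and let $g(U)=\sum_{v\in V_J}n_v\rho_U(v)^z$. The triangle inequality gives, for every $U$,
$$\mathrm{cost}(U)\le2\,\mathrm{cost}(V_J)+2g(U),\qquad g(U)\le2\,\mathrm{cost}(V_J)+2\,\mathrm{cost}(U).$$
Moving each optimal center to its nearest point of $V_J$ multiplies $g$ by at most 4. For every $U\subseteq V_J$, the noise changes $g(U)$ by at most the $\ell_1$ error of the histogram, whose expectation is $O(J/\varepsilon)$. So the output has expected cost $O(\mathbb E\,\mathrm{cost}(V_J)+\mathrm{OPT}+J/\varepsilon)$.

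**Time.** Every individual in Algorithm 2 is drawn from an explicit distribution on at most $n+1$ points. The expected number of calls to Algorithm 2 is $Jn/p$. ∎

### B.1 Lemmata used in the proof of Theorem 2

**Lemma 6 (A variation makes progress).** *If $|V|\le J$ and $\Psi(V)\ge\Psi^*$, then with probability at least $p$, Algorithm 2 returns $V'$ with $\Psi(V')\le(1-\gamma)\Psi(V)$.*

*Proof.* Write $\Psi=\Psi(V)$ and $a_j=\rho_V(c_j)$.

**A heavy, narrow set.** By Minkowski's inequality, $\mathrm{cost}(V)\le\sum_j|C_j|(r_j+a_j)^z$. The clusters with $a_j<\Gamma r_j$ contribute at most $(2\Gamma)^z\mathrm{OPT}$ in total. Every other cluster contributes at most $4|C_j|a_j^z$. Since $\Psi\ge\Psi^*$, some cluster, whose index we drop, satisfies
$$a\ge\Gamma r\qquad\text{and}\qquad|C|\,a^z\ge\Psi/(8k).$$
Let $G$ consist of the records of $C$ within distance $2r$ of $c$. By Markov's inequality, $|G|\ge|C|/2$.

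Since $A\ge8k$, we have $a\ge1/n$. Since $2r\le a/4$ and $a\le2r+1$, we have $a\le4/3$. Let $v\in V$ be nearest to $c$, and take $R$ from (2). Then $3a/4\le R\le4a$. The algorithm picks this pair with probability at least $1/(J|\mathcal R|)$. We condition on this event and write $\pi=\pi_{v,R}$.

Every $x\in G$ lies in $B(v,R)$ and has $\rho_V(x)\ge3a/4\ge R/8$. So $G\subseteq H$, and
$$\pi(G)\ge\frac{|C|}2\cdot\frac{(3a/4)^z}{2\Psi}\ge\frac9{512k}\ge\theta,\qquad\ell\le\frac{4r}{2R}\le\frac8{3\Gamma}\le\sigma\ \text{ on }G\times G.$$

**The last generation.** Let $E$ be the event that $\ell(u_{T+1},X_T)\le12\eta$.

For independent founders, let $\nu$ be $\pi$ conditioned on $G$, so that $\ell(\nu,\nu)\le\eta$. If the founders were drawn from $\nu$, Lemma 5(a) and Markov's inequality would give $\mathbb P[E]\ge1/2$. Since $\pi^{\otimes m}\ge\theta^m\nu^{\otimes m}$, the actual probability is at least $\theta^m/2$.

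For tree founders, note that $\ell$ satisfies the triangle inequality. This is clear inside $H$, and if any of the three points lies outside $H$, the right-hand side is at least 1. Moreover $f^h\le fm\le2\lambda^4$, $\lambda-L\ge\lambda/2$ and $\lambda\ge2000$. Hence $(2f^h+1)e^{-\lambda}\le2e^{-L}=\theta^2/4$. Lemma 7 below, Lemma 5(b) and Markov's inequality now give $\mathbb P[E]\ge\theta^2/4$.

**The gain.** Assume that $E$ holds and that the averaging API succeeds. The latter has conditional probability at least $1/2$, so the total probability is at least $p$.

Let $Q=\{q\in\mathcal Z:\ell(q,X_T)\le24\eta\}$. By Markov's inequality, $u_{T+1}(Q)\ge1/2$. Hence $\pi(Q)\ge e^{-\lambda}/2=\gamma$. Since $24\eta<1$, we have $Q\subseteq H$, and in particular $v\notin Q$.

On $\mathcal Z\times\mathcal Z$ we have $\rho\le2R\ell$. So every $q\in Q$ satisfies
$$\rho(y,q)\le48\Lambda\eta R+R/32\le R/16\le\rho_V(q)/2.$$
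Adding $y$ therefore lowers the cost by at least $\frac12\sum_{q\in S\cap Q}\rho_V(q)^z=\Psi\,\pi(Q)\ge\gamma\Psi$. ∎

**Lemma 7 (Tree founders).** *Suppose that $\ell$ satisfies the triangle inequality, that $\pi(G)\ge\theta$, and that $\ell\le\sigma$ on $G\times G$. Suppose also that $(2f^h+1)e^{-\lambda}\le\theta^2/4$. Then with probability at least $\theta^2/2$ there is a distribution $\nu\le8\theta^{-2}\pi$ such that $\ell(x,x')\le(h+1)\sigma$ for every $x\in\mathrm{supp}\,\nu$ and every leaf $x'$.*

*Proof.* We have $W(\pi,\pi)\ge\theta^2$. Define $\pi^*(x)=\pi(x)W(x,\pi)/W(\pi,\pi)$, so that $\pi\ge\theta^2\pi^*$. It suffices to prove the claim with probability $1/2$ when the root is drawn from $\pi^*$.

In that case, the symmetry of $W$ implies that every node has law $\pi^*$. Every edge then has law $W(x,y)\pi(x)\pi(y)/W(\pi,\pi)$. So a given edge has $\ell>\sigma$ with probability at most $e^{-\lambda}/\theta^2$. There are at most $2f^h$ edges.

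Let $B_x=\{y:\ell(x,y)\le\sigma\}$. If $\pi(B_x)<\theta^2/8$, then $W(x,\pi)\le\theta^2/8+e^{-\lambda}$. So the root is such a point with probability at most $1/8+e^{-\lambda}/\theta^2$.

By a union bound, with probability at least $5/8$ all edges have $\ell\le\sigma$ and $\pi(B_{\mathrm{root}})\ge\theta^2/8$. Let $\nu$ be $\pi$ conditioned on $B_{\mathrm{root}}$, and apply the triangle inequality along the tree. ∎

### B.2 Analysis of the hidden population

*Proof of Lemma 4.* List the individuals as $\mathbf x=(x_1,\dots,x_M)$, in the order in which they are drawn. Their joint density with respect to $\pi_S^{\otimes M}$ is
$$P_S(\mathbf x)=\prod_{i=1}^M\frac{w_i^S(x_i;x_{<i})}{\int w_i^S(y;x_{<i})\,d\pi_S(y)}.$$
Each weight $w_i^S$ is the constant 1, a function $W(\text{parent},\cdot)$, or a function $e^{-\lambda\ell_S(\cdot,X_{t-1})}$. All weights lie in $[e^{-\lambda},1]$, and the formula defines $P_S$ on all of $\mathcal Z^M$.

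**Changing the dataset.** Fix $\mathbf x$ and replace $S$ by $S'$. Each numerator changes by a factor of at most $e^{\lambda\Delta}$. Each denominator changes by a factor of at most $e^{\lambda\Delta}(1+\Delta e^\lambda)$. Hence
$$P_S(\mathbf x)\le e^{M\Delta(2\lambda+e^\lambda)}P_{S'}(\mathbf x).\tag{4}$$

**Changing one individual.** Fix the dataset and change $x_i$. The logarithm of its own factor changes by at most $\lambda$. The other factors are affected as follows.

- If $x_i$ is an inner tree node, it affects the factors of its $f$ children. The logarithm of each changes by at most $2\lambda$.
- If $x_i\in X_t$ with $t<T$, it affects the $2|X_t|$ factors of $X_{t+1}$. The logarithm of each changes by at most $2\lambda/|X_t|$, for a total of $4\lambda\le2f\lambda$.

No other factor changes. Fix an event $E$ and put $F(\mathbf x)=P_{S'}(\mathbf x)\,\mathbb P[\mathcal A(X_T)\in E]$. Changing one coordinate multiplies $F$ by at most $e^b$, where $b=\varepsilon_1+(2f+1)\lambda$. This property is preserved when other coordinates are integrated out.

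**Changing the base measure.** If $g\ge0$ and $\sup g\le e^b\inf g$, then
$$\int g\,d\pi_S\le\int g\,d\pi_{S'}+\Delta\sup g\le(1+\Delta e^b)\int g\,d\pi_{S'}.$$
Applying this to one coordinate at a time gives $\int F\,d\pi_S^{\otimes M}\le e^{M\Delta e^b}\int F\,d\pi_{S'}^{\otimes M}$. Together with (4), this bounds the privacy loss by $M\Delta(2\lambda+e^\lambda+e^b)\le3M\Delta e^b$. ∎

*Proof of Lemma 5.* Put $u_0=\nu$ and $D_t=\mathrm{KL}(u_t\|\pi)/\lambda\ge0$. Note that $D_0\le\eta$. Define
$$\Phi_t=\ell(u_{t+1},X_t)+D_{t+1}+D_t,\qquad g_t=\ell(u_{t+1},u_t)-\ell(u_{t+1},X_t).$$

By the Gibbs variational principle, $u_{t+1}$ minimizes $\ell(u,X_t)+\mathrm{KL}(u\|\pi)/\lambda$ over all distributions $u$. Comparing $u_1$ with $\nu$ gives $\Phi_0\le\ell(\nu,X_0)+2\eta$. Comparing $u_{t+2}$ with $u_t$ gives
$$\Phi_{t+1}\le\ell(u_t,X_{t+1})+D_t+D_{t+1}.$$
Given the past, $X_{t+1}$ is a sample from $u_{t+1}$. Since $\ell$ is symmetric, the right-hand side has conditional expectation $\Phi_t+g_t$. Therefore
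$$\mathbb E\,\ell(u_{T+1},X_T)\le\mathbb E\,\Phi_T\le\mathbb E\,\ell(\nu,X_0)+2\eta+\sum_{t<T}\mathbb E\,g_t.\tag{5}$$

We bound $\mathbb E\,g_t$ when $X_t$ consists of independent draws from $u_t$. This holds for $t\ge1$, and also for $t=0$ in case (a). Condition on $u_t$ and put $\xi(x)=\ell(x,u_t)-\ell(x,X_t)$. For every $x$ and every $s>0$, Hoeffding's lemma gives $\mathbb E\,e^{s\xi(x)}\le e^{s^2/(8|X_t|)}$. By Jensen's inequality and the bound $u_{t+1}\le e^\lambda\pi$,
$$s\,g_t\le\log\int e^{s\xi}\,du_{t+1}\le\lambda+\log\int e^{s\xi}\,d\pi.$$
Taking expectations gives $s\,\mathbb E\,g_t\le\lambda+s^2/(8|X_t|)$. Optimizing over $s$,
$$\mathbb E\,g_t\le\sqrt{\lambda/(2|X_t|)}\le\eta\,2^{-(t+1)/2}.$$
These bounds sum to less than $3\eta$ over $t\ge0$, and to less than $2\eta$ over $t\ge1$.

In case (a), $\mathbb E\,\ell(\nu,X_0)=\ell(\nu,\nu)$, and (5) gives the claim. In case (b), $\ell(\nu,X_0)\le\eta$, and the triangle inequality gives $g_0\le\eta$. So (5) is at most $6\eta$. ∎

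## Appendix C. Proof of the optimal ratio

*Proof of Theorem 3.* Run Algorithm 3 with independent founders and budget $\varepsilon/2$. This gives a public set $V$ with $|V|\le k$ and
$$\mathbb E\,\mathrm{cost}(V)\le O(\mathrm{OPT})+k^{O(1)}\mathcal E.\tag{6}$$
We condition on $V$. Let $\beta\in(0,1/10]$ be a small constant, and reset the parameters to
$$K=(3/\beta)^4,\quad s=\Big\lceil\frac2{\beta^4}\log\frac{4kK}\beta\Big\rceil,\quad L=ks\log\frac{36k}{\beta^5},\quad\eta=\frac\beta{K^2},\quad\lambda=\frac L\eta,\quad m=\Big\lceil\frac\lambda{\eta^2}\Big\rceil.$$
Let $\varepsilon_0=\varepsilon/12$ and $A=24ksMe^{ks+5\lambda}/\varepsilon_0$, where $M=O(m+d_*/\beta)$ is the number of individuals drawn below. Define $\Psi=\Psi(V)$ and $\pi_{v,R}$ with this value of $A$.

**One trial.** Pick pairs $(v_j,R_j)\in V\times(\mathcal R\cup\{0\})$ for $j\le k$, independently and uniformly. An individual is a tuple $\mathbf x=(\mathbf x^1,\dots,\mathbf x^k)$, where $\mathbf x^j$ is a list of $s$ points of $B(v_j,R_j)$. The base distribution is $\pi=\bigotimes_j\pi_{v_j,R_j}^{\otimes s}$.

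For any tuple $\mathbf w=(\mathbf w^1,\dots,\mathbf w^k)$ of distributions on these balls, put
$$\phi_j(\mathbf w,q)=\rho(\mathbf w^j,q)+\beta R_j,\qquad F(\mathbf w)=\sum_{q\in S}\min_j\phi_j(\mathbf w,q)^z.$$
Let $j(\mathbf x',q)$ be the least index that minimizes $\phi_j(\mathbf x',q)$, and let $\mathbf v=(\delta_{v_1},\dots,\delta_{v_k})$. Define
$$\mathrm{cross}(\mathbf x,\mathbf x')=\sum_{q\in S}\phi_{j(\mathbf x',q)}(\mathbf x,q)^z,\qquad Z=K\big(A+F(\mathbf v)\big),$$
$$\ell(\mathbf x,\mathbf x')=\max\{\mathrm{cross}(\mathbf x,\mathbf x'),\ \mathrm{cross}(\mathbf x',\mathbf x)\}/Z.$$

Run Grow with $m$ independent founders and $N=d_*/\beta$. Let $\mathbf X^j$ be the concatenation of the $j$-th lists of the members of $X_T$. Apply the averaging API to each $\mathbf X^j$, and output the resulting set $Y=\{y_1,\dots,y_k\}$.

The algorithm returns $\mathrm{Select}(\text{trial},p)$, where
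$$p=\big(k(|\mathcal R|+1)\big)^{-k}\,e^{-Lm}\,\beta\,2^{-k-1}.$$

**Boundedness and privacy.** For any two tuples,
$$\phi_j(\mathbf w,q)\le\phi_j(\mathbf w',q)+2R_j\le(3/\beta)\,\phi_j(\mathbf w',q).$$
Applying this twice gives, for all $\mathbf x,\mathbf x',\mathbf w$,
$$\phi_{j(\mathbf x',q)}(\mathbf x,q)^z\le K\min_j\phi_j(\mathbf w,q)^z.\tag{7}$$
Taking $\mathbf w=\mathbf v$ shows that $\ell\in[0,1]$.

Since $\phi_j\le2$, changing one record changes $\mathrm{cross}$ by at most 4 and $Z$ by at most $4K$. As $Z\ge KA$, it changes $\ell$ by at most $8/A$. By (3), it changes $\pi$ by at most $ks/A$ in total variation. The $k$ calls to the API are jointly $ks$-DP with respect to one individual. Lemma 4 with $\Delta=8ks/A$ therefore shows that a trial is $\varepsilon_0$-DP. By Lemma 2, the whole algorithm is $\varepsilon$-DP.

**A good guess.** Let $a_j=\rho_V(c_j)$, and let $v_j\in V$ be nearest to $c_j$. We choose $R_j$ and a distribution $\nu_j$ as follows.

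- *Case 1: $a_j\le(1+2\beta)r_j$ or $|C_j|a_j^z\le\beta^z\Psi/k$.* Take $R_j=0$ and $\nu_j=\delta_{v_j}$.
- *Case 2: otherwise.* Since $A\ge k/\beta^2$, we have $a_j\ge1/n$. Take $R_j$ from (2). Let $G_j$ consist of the records of $C_j$ within distance $(1+\beta)r_j$ of $c_j$. By Markov's inequality, $|G_j|\ge\beta|C_j|/2$. These records lie in $B(v_j,R_j)$ and satisfy $\rho_V\ge\beta a_j/3$. Hence
$$\pi_{v_j,R_j}(G_j)\ge\frac{\beta|C_j|}2\cdot\frac{(\beta a_j/3)^z}{2\Psi}\ge\frac{\beta^5}{36k}.$$
Let $\nu_j$ be $\pi_{v_j,R_j}$ conditioned on $G_j$.

Put $\boldsymbol\nu=(\nu_1,\dots,\nu_k)$ and $\nu=\bigotimes_j\nu_j^{\otimes s}$. Then $\nu\le e^L\pi$.

For a nonempty cluster, $\nu_j$ is supported within distance $(1+2\beta)r_j+\beta\big(\Psi/(k|C_j|)\big)^{1/z}$ of $c_j$. In addition, $R_j\le4a_j\le4\big(\rho(q,c_j)+\rho_V(q)\big)$ for every $q\in C_j$. Assign each $q\in C_j$ to the index $j$ and apply Minkowski's inequality. This gives
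$$F(\boldsymbol\nu)^{1/z}\le(2+6\beta)\,\mathrm{OPT}^{1/z}+5\beta\,\Psi^{1/z},$$
and consequently
$$F(\boldsymbol\nu)\le\big(2^z+O(\beta)\big)\mathrm{OPT}+O(\beta)\,\Psi.\tag{8}$$

**The loss under $\nu$.** Draw $\mathbf x,\mathbf x'$ independently from $\nu$, and fix $q$. By Hoeffding's inequality, except with probability $4ke^{-s\beta^4/2}\le\beta/K$, both $\phi_j(\mathbf x,q)$ and $\phi_j(\mathbf x',q)$ lie within $\beta^2R_j\le\beta\,\phi_j(\boldsymbol\nu,q)$ of $\phi_j(\boldsymbol\nu,q)$ for every $j$.

On that event, the term for $q$ in either cross cost is at most
$$\Big(\frac{(1+\beta)^2}{1-\beta}\Big)^z\min_j\phi_j(\boldsymbol\nu,q)^z.$$
Off that event, we use (7) with $\mathbf w=\boldsymbol\nu$. Summing over $q$ gives $Z\,\ell(\nu,\nu)\le(1+O(\beta))F(\boldsymbol\nu)$.

We also have $F(\mathbf v)\le KF(\boldsymbol\nu)$, and so $\eta Z\le\beta\big(A+F(\boldsymbol\nu)\big)$.

**The output of a trial.** For every individual $\mathbf x'$, Jensen's inequality gives
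$$Z\,\ell(X_T,\mathbf x')\ge\sum_{q\in S}\phi_{j(\mathbf x',q)}(\mathbf X,q)^z\ge F(\mathbf X).$$
Suppose that the guess is the one above and that the founders are drawn from $\nu$. Lemma 5(a) then gives
$$\mathbb E\,F(\mathbf X)\le Z\big(\ell(\nu,\nu)+5\eta\big)\le(1+O(\beta))\big(F(\boldsymbol\nu)+A\big).$$
By Markov's inequality, $F(\mathbf X)$ is at most $1+\beta$ times this bound with probability at least $\beta/2$.

All $k$ calls to the API succeed with conditional probability at least $2^{-k}$. In that case $\rho(y_j,q)\le\Lambda\phi_j(\mathbf X,q)$ for all $j$ and $q$, so $\mathrm{cost}(Y)\le\Lambda^zF(\mathbf X)$.

Finally, $\pi^{\otimes m}\ge e^{-Lm}\nu^{\otimes m}$. Combining these facts with (8), an actual trial satisfies
$$\mathrm{cost}(Y)\le\big((2\Lambda)^z+O(\beta)\big)\mathrm{OPT}+O(\beta)\,\mathrm{cost}(V)+O(A)$$
with probability at least $p$.

**Conclusion.** Apply Lemma 2, average over $V$ using (6), and choose $\beta$ small in terms of $\alpha$ and $\Lambda$. The quantities $L,\lambda,m$ are all $O(k\log^2k)$. Hence $A=2^{O(k\log^2k)}d_*/\varepsilon$. Using $(\log n)^k\le k^kn$, we also get $1/p\le2^{O(k^2\log^4k)}n$. This proves the error bound.

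Each draw from $u_t$ takes at most $e^\lambda$ expected rounds of rejection sampling from $\pi$. This proves the time bound. ∎

## Appendix D. Missing proofs

*Proof of Lemma 1.* (a) The mean $\bar x$ of $X$ has sensitivity $2R/|X|$ in the given norm. Add a noise vector $g$ with density proportional to $\exp(-|X|\,\|g\|/(2R))$. This is 1-DP [14].

The norm $\|g\|$ has a Gamma distribution with mean $2dR/|X|$. So $\|g\|\le4dR/|X|$ with probability at least $1/2$. Let $y$ be the radial retraction of $\bar x+g$ onto $\Omega$, which is a nearest point of $\Omega$. Since $\bar x\in\Omega$, we have $\|y-\bar x\|\le2\|g\|$. By convexity of the norm, $\|y-q\|\le\rho(X,q)+8dR/|X|$ for every $q$.

The vector $g$ is a Gamma variable times a uniform point of the unit ball. For $\ell_p$ norms this can be sampled exactly. For a norm given by an oracle and within a factor $\mathrm{poly}(d)$ of the Euclidean norm, the unit ball can be sampled in polynomial time with density within a factor $e^{\pm1/4}$ of uniform [14, 4]. Doubling the noise scale then preserves 1-DP and changes only the constant 8.

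(b) For every $q\in\Omega$,
$$\rho(y,q)\le\rho(X,y)+\rho(X,q)\le(w+1)\,\rho(X,q)+tR/|X|.\qquad∎$$

*Proof of Lemma 2.* The cost has sensitivity 1, so a scored call is $2\varepsilon_0$-DP. By [20, Theorem 3.2], repeating an $\varepsilon'$-DP scored mechanism a geometric number of times and returning the best output is $3\varepsilon'$-DP. This gives the privacy claim.

The probability that no call has cost at most $\tau$ is at most $\sum_{i\ge1}(p/n)(1-p)^i\le1/n$. Since costs are at most $n$, this event contributes at most 1 to the expectation. Otherwise, the selected cost is at most $\tau$ plus twice the largest absolute noise. The number of calls is independent of the noise. By Jensen's inequality, the largest absolute noise therefore has expectation at most $(1+\log(n/p))/\varepsilon_0$. ∎

*Proof of Proposition 1.* (a) By [5, Theorem 1.3], for every $\alpha>0$ it is NP-hard to approximate the objective within $2^z-\alpha$ for $k=4$ in $\ell_\infty$ of polynomial dimension. The hard instances have bounded integer coordinates, so OPT remains $\Omega(1)$ after scaling to diameter 1.

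Replicate every point $Q$ times. This multiplies OPT by $Q$ and the additive error by only $Q^{1-c}$. For a large polynomial $Q$, the additive error is at most $(\alpha/4)\mathrm{OPT}$. Repeating the algorithm and keeping the best solution then gives ratio $2^z-\alpha/2$ with high probability.

(b) This is the standard packing argument. By a volume comparison, $\Omega$ contains a $\frac18$-separated set $P$ with $|P|\ge4^d$. Let $t=\min\{n,\lfloor d/(2\varepsilon)\rfloor\}$. For $x\in P$, let $S_x$ consist of $t$ copies of $x$ and $n-t$ copies of $o$. Each $S_x$ has $\mathrm{OPT}=0$.

Suppose that the additive error is at most $t/512$. On input $S_x$, some center is then at distance less than $\frac1{16}$ from $x$ with probability at least $1/2$. By group privacy, the same event has probability at least $e^{-\varepsilon t}/2$ on the input consisting of $n$ copies of $o$.

A set of $k$ centers satisfies at most $k$ of these events. Hence $4^de^{-d/2}\le2k\le2^d$, which is false. ∎
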